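\documentclass{amsart}
\usepackage{amsmath, amsfonts}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\ES}{S}
\DeclareMathOperator{\Lat}{\mathcal L}

\title{Easy and Hard LP with the Same Face Lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A finite set $X \subset \Z^d$ defines the problem of maximizing $c^T x$ over $x \in X$ for a given integer vector $c$.
Maksimenko proved that no monotone function of the face lattice of $\conv X$ and of the encoding size of $X$ separates intractable problems of this kind from polynomially solvable ones.
We give a short proof that uses two polygons with the same number of vertices and the same encoding size, and so needs no monotonicity.
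Optimization over the first polygon amounts to rounding a fraction.
Over the second one, the last bit of the optimum is an arbitrary prescribed Boolean function.
Pyramids over these polygons give examples in all higher dimensions.
\end{abstract}

\maketitle

\section{Introduction}

With a finite set $X \subset \Z^d$ we associate the following task, called the \emph{problem}~$X$.

\medskip

\textsc{Given} a vector $c \in \Z^d$, written in binary.

\textsc{Find} the number $\opt(X,c) = \max_{x \in X} c^T x$.

\medskip

This is a linear program over the polytope $\conv X$.
One may hope to read off its complexity from the face lattice $\Lat(\conv X)$ and from the \emph{encoding sizes}
\[
\ES(X) = \log_2 \max_{x \in X} \|x\|_\infty, \qquad \ES(X,c) = \ES(X \cup \{c\}).
\]
The number of facets, the clique number of the graph, and the rectangle covering number have all been tried for this purpose; see \cite{Maksimenko:2014} for an account.

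A.~Maksimenko \cite[Theorem~7]{Maksimenko:2014} constructed an intractable problem $X$ and a polynomially solvable problem $Y$ with $f(X) \le f(Y)$ for every monotone function $f$ of the face lattice and the encoding size.
His proof starts with the set of ones of a hard Boolean function and perturbs it along the moment curve.
A determinant expansion shows that the new polytope is simplicial, and an error estimate shows that the problem remains hard.
Monotonicity compares this polytope with a cyclic polytope of twice the dimension.
Finally, the problem on the cyclic polytope is solved by locating the sign changes of all derivatives of a polynomial.

The same paper asks whether monotonicity can be dropped.
As we recall its abstract, the later article \cite{Maksimenko:2016} answers this question with two combinatorially equivalent polytopes of equal encoding size, so we claim no priority for that statement.
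The full text of \cite{Maksimenko:2016} was not available to us, and we can compare proofs only with \cite{Maksimenko:2014}.

Our proof takes place in the plane.
A single quadratic identity (section~\ref{sec:polygons}) both determines the face lattice and gives the optimum exactly.
It replaces the determinants and the error estimate, and no facts about faces of cyclic polytopes are needed.
The algorithm for the easy problem shrinks to one rounded division.

The ingredients have the following origins.
The use of a hard Boolean function, and of the moment curve for the easy problem, comes from \cite{Maksimenko:2014}.
S.~Fiorini, T.~Rothvo\ss, and H.\,R.~Tiwary \cite[Section~5]{Fiorini:2012} counted subsets of a parabola to obtain lattice polygons with small coordinates and large extension complexity; our hard polygon is an analogue of theirs for Boolean circuits.
The identity is the usual reduction of nearest point search to linear optimization on a paraboloid (see \cite{Edelsbrunner:1986}).

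The theorem is proved in section~\ref{sec:main}.
There we also extend it to any prescribed dimension and number of vertices.

\section{Boolean Functions and Polygons}
\label{sec:polygons}

\subsection{Background}

We consider Boolean circuits with gates of fan-in at most two; constants are allowed.
As in \cite{Maksimenko:2014}, hardness comes from Shannon's counting bound \cite{Shannon:1949}, \cite[Chapter~6]{Arora:2009}:
\emph{there are Boolean functions of $k$ variables that require circuits with $\Omega(2^k/k)$ gates}.
(Indeed, a circuit with at most $g$ gates, $g \ge k$, is described by $O(g \log g)$ bits, while there are $2^{2^k}$ functions.)
Using binary notation, we regard such a function as a function on $\{0, 1, \dots, 2^k - 1\}$.

\subsection{The Polygon of a Boolean Function}

For an integer $m \ge 2$ and a function $b \colon \{0, \dots, m\} \to \{0,1\}$, put
\[
p_b(t) = \bigl(b(t) - 2t^2,\ 4t\bigr), \qquad X_b = \{p_b(0), \dots, p_b(m)\} \subset \Z^2.
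\]

\begin{lemma}
\label{lem:polygon}
The set $X_b$ is the vertex set of an $(m+1)$-gon, and
\[
\opt\bigl(X_b, (1,s)\bigr) = 2s^2 + b(s) \qquad \text{for } s = 0, \dots, m.
\]
\end{lemma}

\begin{proof}
For $c = (1,s)$ we have
\[
c^T p_b(t) = 2s^2 + b(t) - 2(t-s)^2.
\]
This is at least $2s^2$ for $t = s$ and at most $2s^2 - 1$ for $t \ne s$.
So $p_b(s)$ is the unique maximizer.
This gives the optimum and shows that each of the $m+1$ points is a vertex.
\end{proof}

\section{The Main Result}
\label{sec:main}

A \emph{combinatorial characteristic} is any numerical function of the form
\[
f(X,c) = f\bigl(\Lat(\conv X), \ES(X,c)\bigr),
\]
where the face lattice is taken up to isomorphism.
We write $f(X)$ for its value on the inputs with $\ES(X,c) = \ES(X)$.
The characteristics in \cite{Maksimenko:2014} are those that also satisfy a monotonicity condition in each argument.

Statements about complexity refer to a sequence of problems, indexed by $k$, for which $d$, $\log |X|$, and $\ES(X)$ are polynomially bounded in $k$.
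The problem is \emph{polynomially solvable} if one algorithm, given $k$ and $c$, finds the optimum in time polynomial in $k$ and the length of $c$.
It is \emph{intractable} if it requires circuits with $2^{\Omega(k)}$ gates, already on the inputs with $\ES(X,c) = \ES(X)$.

\begin{theorem}
\label{th:main}
Some intractable problem $X$ and some polynomially solvable problem $Y$ satisfy $f(X,c) = f(Y,c)$ for all $c$ and all combinatorial characteristics $f$, monotone or not.
More precisely, for every $m \ge 2$ there are $X, Y \subset \Z^2$ such that
\begin{enumerate}
\item[(a)] both are vertex sets of $(m+1)$-gons, and $\ES(X) = \ES(Y) = \log_2 (2m^2)$;
\item[(b)] every circuit solving $X$ for $\|c\|_\infty \le m$ has $\Omega(m/\log m)$ gates;
\item[(c)] given $m$ and $c$, the problem $Y$ is solved by $O(1)$ arithmetic operations on integers with $O(\ES(Y,c))$ bits.
\end{enumerate}
\end{theorem}

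\begin{proof}
Let $k = \lfloor \log_2 m \rfloor$.
Take a Boolean function $b$ on $\{0, \dots, 2^k - 1\}$ that requires $\Omega(2^k/k)$ gates, and put $b(t) = 0$ for $2^k \le t \le m$.
Let $X = X_b$, and let $Y = X_0$ correspond to the zero function.

(a) By lemma~\ref{lem:polygon}, both sets are vertex sets of $(m+1)$-gons.
In both of them the largest norm is $2m^2$, attained at the point $(-2m^2, 4m)$.

(b) By lemma~\ref{lem:polygon}, the last bit of $\opt(X, (1,s))$ is $b(s)$.
Hence a circuit for $X$, with some input bits fixed, is a circuit for $b$.

(c) We must maximize $-2c_1 t^2 + 4c_2 t$ over $t \in \{0, \dots, m\}$.
If $c_1 \le 0$, this function is convex, and $t = 0$ or $t = m$ is optimal.
If $c_1 > 0$, an element of $\{0, \dots, m\}$ nearest to $c_2/c_1$ is optimal.

All $(m+1)$-gons have the same face lattice, so the first assertion follows by taking $m = 2^k$, $k = 1, 2, \dots$
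\end{proof}

This proves \cite[Theorem~7]{Maksimenko:2014}, with equality in place of the inequality.
The abstract of \cite{Maksimenko:2014} also prescribes the dimension and the number of points, and the hard problem built there is exponential in the dimension even for $\|c\|_\infty = 1$.
Both features are obtained by taking pyramids.

\begin{corollary}
\label{cor:dim}
Let $n > d \ge 2$ and $m = n - d + 1$.
There are $n$-point sets $X', Y' \subset \Z^d$ which are the vertex sets of combinatorially equivalent $d$-polytopes and have the same encoding size $O(d + \log n)$, with the following properties.
The problem $Y'$ is solvable in time polynomial in $d$, $\log n$, and the length of $c$.
The problem $X'$ requires $\Omega(m/\log m)$ gates for $\|c\|_\infty \le m$.
If $m = 2^{d-1}$, then the encoding size is $2d - 1$, and $X'$ requires $\Omega(2^d/d)$ gates already for $c \in \{0,1\}^d$.
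\end{corollary}

\begin{proof}
Embed the sets $X$ and $Y$ of theorem~\ref{th:main} into $\Z^d$ by
\[
(x_1, x_2) \mapsto (x_1,\ x_2,\ 2x_2,\ \dots,\ 2^{d-2} x_2),
\]
and add to each of them the points $-e_3, \dots, -e_d$, where $e_j$ is the $j$th unit vector.
Call the results $X'$ and $Y'$.
The image of the plane and the $d-2$ added vectors span $\R^d$.
So both convex hulls are $(d-2)$-fold pyramids over an $(m+1)$-gon, and they have the same face lattice.
In both sets the largest norm is $\max\{2m^2, 2^d m\}$.

For $c \in \Z^d$ put $s = c_2 + 2c_3 + \dots + 2^{d-2} c_d$.
Then
\[
\opt(X', c) = \max\bigl\{\opt(X, (c_1, s)),\ -c_3,\ \dots,\ -c_d\bigr\},
\]
and the same formula for $Y'$ and $Y$ gives the algorithm for $Y'$.
If $c \ge 0$, $c_1 = 1$, and $s \le m$, then $\opt(X', c) = 2s^2 + b(s)$ by lemma~\ref{lem:polygon}.
The first lower bound follows by taking $c = (1, s, 0, \dots, 0)$.
For the second one, let $c_2, \dots, c_d$ be the binary digits of $s$, $0 \le s < 2^{d-1}$.
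\end{proof}

Now suppose that the cost of an algorithm $A$ is a combinatorial characteristic $f$.
Here the cost bounds both the running time and the space, including any stored data about the problem.
The inputs used above satisfy $\ES(X', c) = \ES(X')$, so $A$ has cost $f(X')$ on all of them.
The standard simulation of algorithms by circuits \cite[Chapter~6]{Arora:2009} then gives a circuit for $b$ of size polynomial in $f(X')$.
Hence $f(Y') = f(X') \ge m^{\Omega(1)}$.
For $n \ge 2d$ this is exponential in $\log n$, although $Y'$ is polynomially solvable.

\section{Concluding Remarks}

The bound in theorem~\ref{th:main}(b) is tight up to a power of $\log m$, since a circuit can try all $m+1$ vertices.
Thus one face lattice and one encoding size are compatible with both extremes: a constant number of arithmetic operations, and essentially exhaustive search.

For hardness $\Omega(2^d/d)$ in dimension $d$, corollary~\ref{cor:dim} uses coordinates with $O(d)$ bits, compared with $O(d^3)$ bits in \cite{Maksimenko:2014}.
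It says nothing about $0/1$-polytopes.
Can two combinatorially equivalent $0/1$-polytopes define an intractable and a polynomially solvable problem?

\begin{thebibliography}{9}

\bibitem{Arora:2009}
S. Arora, B. Barak.
\emph{Computational Complexity: A Modern Approach.}
Cambridge University Press, 2009.

\bibitem{Edelsbrunner:1986}
H. Edelsbrunner, R. Seidel.
Voronoi diagrams and arrangements.
\emph{Discrete Comput. Geom.}, \textbf{1}, 25--44, 1986.

\bibitem{Fiorini:2012}
S. Fiorini, T. Rothvo\ss, H.R. Tiwary.
Extended formulations for polygons.
\emph{Discrete Comput. Geom.}, \textbf{48}(3), 658--668, 2012.
\emph{arXiv:1107.0371}.

\bibitem{Maksimenko:2014}
A.N. Maksimenko.
Complexity of LP in terms of the face lattice.
\emph{arXiv:1410.7082}, 2014.

\bibitem{Maksimenko:2016}
A.N. Maksimenko.
Complexity of combinatorial optimization problems in terms of face lattice of associated polytopes.
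\emph{Diskretn. Anal. Issled. Oper.}, \textbf{23}(3), 61--80, 2016.
(in Russian)

\bibitem{Shannon:1949}
C.E. Shannon.
The synthesis of two-terminal switching circuits.
\emph{Bell System Tech. J.}, \textbf{28}(1), 59--98, 1949.

\end{thebibliography}

\end{document}
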